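# A short proof of the hardness of feasibility in stochastic K-adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malaguti, Monaci and Pruente showed that deciding feasibility of a K-adaptability problem with finitely many scenarios is $\mathcal{NP}$-complete for every fixed $K\ge 2$, even if the underlying problem is solvable in polynomial time. They also showed that it is W[2]-hard for parameter $K$, even with binary coefficients and polynomially many solutions per scenario. Their proof uses three different constructions. We obtain all these results from one construction, whose analysis takes two sentences. The underlying problem is to pick the cheapest available item from each of several groups. All constraint data are binary, and the same proof applies to real and to binary variables.

## I. INTRODUCTION

When the data of an optimization problem are revealed too late to solve it from scratch, one can prepare $K$ solutions and implement the best of them once the data are known. This is the *K-adaptability* approach of Bertsimas and Caramanis [2]. If the constraints are uncertain, a question arises before costs are considered: is there any choice of $K$ solutions that leaves no scenario without a feasible one?

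Malaguti, Monaci and Pruente [10] studied this question for the *Discrete Constrained Min-E-Min problem* (DCmEm),

$$\begin{aligned}\min\ &\sum_{j=1}^{\ell}\min\{{\xi^j}^Tx : x\in\mathcal X_K\cap X^j\}\\ \text{s.t. }\ &|\mathcal X_K|\le K .\end{aligned}\tag{1}$$

Here scenario $j$ has a cost vector $\xi^j$, already weighted by its probability, and a feasible set $X^j\subseteq\mathbb R^n$. The *underlying problem* is to minimize a linear function over a single set $X^j$. An instance is *feasible* if some set $\mathcal X_K$ of at most $K$ points meets every $X^j$, so costs play no role in what follows.

The sets $X^j$ are defined in [10] as polyhedra, while the reductions given there use binary variables. We cover both settings: each $X^j$ is given by a rational linear system, and a specified subset of the variables, possibly empty, must be integer.

The main complexity result of [10] is that feasibility is hard to decide even when the underlying problem is easy. It is proved in three parts (we use the numbering of the preprint). Theorem 1 treats $K$ as part of the input and reduces from Set Cover. Theorem 3 treats fixed $K\ge3$ and reduces from Vertex Coloring. Theorem 2, for $K=2$, is much longer than the other two. It encodes Maximum Cut using two classes of scenarios, binary and continuous variables, coefficients depending on vertex degrees, and a small fractional constant.

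Hardness is known for several related models. These include robust 2-adaptability [2] and problems with binary variables and finitely many cost scenarios [3, 4]. They also include the partition of a linear system into a minimum number of feasible subsystems [1], which corresponds to one constraint per scenario. Qiu et al. [12] prove hardness for real variables when $K$ is part of the input. Poss et al. [11] reduce 1-adaptability to $K$-adaptability in a bounded robust model. A reduction of that kind cannot settle (1) for polyhedra, since the case $K=1$ is then a linear program.

*a. Contributions* We replace the three constructions of [10] by one, described in Lemma 1. With one group of items it expresses Set Cover. With one group per edge it expresses hypergraph coloring, and this treats $K=2$ and $K\ge3$ by the same argument. The hardness statements are due to [10], and our contribution is the proof for fixed $K$. It needs no numerical estimate and no integrality constraint. We also supply the membership arguments: for $\mathcal{NP}$ in general, and for W[2] when the sets $X^j$ can be listed in polynomial time.

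Several ingredients are borrowed. The partition of scenarios and the use of one scenario per vertex come from [10]. The one-group case is essentially the Set Cover reduction of [10], and its extension to real variables by choosing a positive coordinate appears in [12]. Our underlying problem is known as representatives selection [8]. Using one group per clause is a familiar device in min-max optimization; see, e.g., [9].

*b. Outline* Section II A presents the construction. Sections II B and II C apply it to the cases in which $K$ is part of the input and $K$ is fixed. Section III concludes.

## II. COMPLEXITY RESULTS

Call a set $S$ of scenarios *compatible* if $\bigcap_{j\in S}X^j\neq\emptyset$. Then

$$\text{an instance is feasible}\iff\text{its scenarios can be partitioned into at most $K$ compatible sets.}\tag{2}$$

Indeed, given $\mathcal X_K$, assign each scenario to one of its points that is feasible for that scenario. Given a partition, take one common solution for each class.

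Deciding feasibility is therefore in $\mathcal{NP}$, whether or not $K$ is fixed. A certificate consists of the partition, which has at most $\ell$ classes, and a common solution for each class. These solutions can be chosen of polynomial size, because every feasible rational mixed-integer linear system has a solution of polynomial encoding length [5, Section 4.8].

### A. Selection instances

A *selection instance* is given by a partition of the *items* $1,\dots,n$ into *groups* $G_1,\dots,G_m$ and, for each scenario $j$, a set $F_j$ of *forbidden* items. Its feasible sets are

$$X^j:=\Big\{x\ge0\ :\ \sum_{h\in G_r}x_h=1\ \ (r=1,\dots,m),\qquad\sum_{h\in F_j}x_h=0\Big\}.\tag{3}$$

In the *continuous version* $x\in\mathbb R^n$, and in the *binary version* $x\in\{0,1\}^n$. All coefficients and right-hand sides are binary, and only one constraint depends on the scenario. In both versions, and for any cost vector, the underlying problem is solved in linear time by taking a cheapest non-forbidden item from each group. If some group has no such item, then $X^j$ is empty.

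**Lemma 1.** In either version, a nonempty set $S$ of scenarios is compatible if and only if every group contains an item that is forbidden in no scenario of $S$.

*Proof.* A common solution has a positive entry in every group, and the corresponding item cannot be forbidden in any scenario of $S$. Conversely, setting $x_h:=1$ for one such item in each group, and $x_h:=0$ for all other items, gives a binary common solution. □

### B. K part of the input

**Theorem 1.** If $K$ is part of the input, deciding feasibility of (DCmEm) is $\mathcal{NP}$-complete and W[2]-hard for parameter $K$. This holds even for selection instances with one group, in either version. In the binary version, these instances have binary coefficients and $|X^j|\le n$ for all $j$.

The problem is in W[2] whenever the sets $X^j$ can be listed in polynomial time. In particular, it is W[2]-complete on these binary instances.

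*Proof.* We reduce from Set Cover: given subsets $s_1,\dots,s_n$ of a finite set $U$ and an integer $K$, decide whether at most $K$ of them cover $U$. This problem is $\mathcal{NP}$-complete [7, SP5] and W[2]-complete for parameter $K$ [6, Chapter 13].

Take the single group $\{1,\dots,n\}$ and one scenario for each $u\in U$, with

$$F_u:=\{h: u\notin s_h\}.$$

By Lemma 1, a set $S\subseteq U$ is compatible exactly when $S\subseteq s_h$ for some $h$. By (2), the instance is feasible exactly when $U$ has a cover by at most $K$ sets. The reduction takes polynomial time and preserves $K$. In the binary version each $X^u$ consists of unit vectors, so $|X^u|\le n$.

For membership, suppose the sets $X^j$ are listed. Feasibility is then the Set Cover instance with the same $K$, ground set $\{1,\dots,\ell\}$, and one subset $\{j:x\in X^j\}$ for each listed point $x$. □

Theorem 1 of [10] is stated as W[2]-completeness, and its proof establishes the hardness half. Membership does require some restriction. A problem in W[2] is solvable in polynomial time for each fixed value of its parameter, so by Theorem 2 below the unrestricted problem is not in W[2] unless $\mathcal P=\mathcal{NP}$.

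The listing assumption holds automatically if the variables are binary, $|X^j|$ is polynomially bounded, and the underlying problem is polynomially solvable. Indeed, some point of $X^j$ equals $0$ on $I_0$ and $1$ on $I_1$ exactly when the minimum of $\sum_{h\in I_0}x_h-\sum_{h\in I_1}x_h$ over $X^j$ is $-|I_1|$. Backtracking with this test lists $X^j$ in polynomial time.

### C. Fixed K

**Theorem 2.** For every fixed $K\ge2$, deciding feasibility of (DCmEm) is $\mathcal{NP}$-complete. This holds even for selection instances, in either version, and hence even if all coefficients are binary and the underlying problem is solvable in linear time.

*Proof.* We reduce from Hypergraph $K$-Coloring: given a finite set $V$ and a family $E$ of nonempty subsets of $V$, called edges, decide whether $V$ can be partitioned into at most $K$ classes none of which contains an edge. This problem is $\mathcal{NP}$-complete for every fixed $K\ge2$. For $K=2$ it is Set Splitting [7, SP4], and for $K\ge3$ it includes Graph $K$-Colorability [7, GT4].

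Take one item $(e,v)$ for each edge $e$ and each $v\in e$. Take one group for each edge and one scenario for each vertex, with

$$G_e:=\{(e,v):v\in e\},\qquad F_v:=\{(e,v):e\ni v\}.$$

Item $(e,v)$ is forbidden in scenario $v$ and in no other. By Lemma 1, a set $S\subseteq V$ is compatible exactly when every edge has a vertex outside $S$, that is, when $S$ contains no edge. By (2), the instance is feasible exactly when $(V,E)$ is $K$-colorable. The construction takes polynomial time. □

The bound $K\ge2$ is sharp for selection instances unless $\mathcal P=\mathcal{NP}$, since Lemma 1 decides the case $K=1$ in linear time.

The coloring result cited above is itself only one step from Satisfiability. We recall the standard argument, which is the same for all $K\ge2$. Take as vertices the literals and a new vertex $f$. Take as edges the pairs $\{y,\neg y\}$ and the sets $C\cup\{f\}$, where $C$ ranges over the clauses. Add $K-2$ more vertices, each forming a two-element edge with every other vertex. Each added vertex needs a class of its own, which leaves two classes for the literals and $f$. Call a literal false if it lies in the class of $f$. The pairs are split exactly when this defines a truth assignment, and $C\cup\{f\}$ is split exactly when $C$ contains a true literal.

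## III. CONCLUSIONS

The hardness of deciding feasibility of (DCmEm) follows from a single observation about selection with forbidden items. One group gives the result of [10] for $K$ part of the input, and one group per edge gives the result for every fixed $K\ge2$. In these instances, a common solution for any given set of scenarios can be found greedily if one exists. The difficulty therefore lies entirely in deciding which scenarios should share a solution, for real and binary variables alike.
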